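\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\bfseries CleanBase Revisited: Short Proofs of Its\\ False Positive and False Negative Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can corrupt retrieval-augmented generation (RAG) by planting documents in its knowledge database. CleanBase, due to Jin, Wang, Zou, Jia, and Gong, finds such documents as cliques in a pruned nearest-neighbor graph. Its main theoretical result is a pair of upper bounds on the false positive and false negative rates. We prove a stronger form of each bound in a few lines. The idea is to examine a whole triangle through events that depend on disjoint sets of similarities. In the false positive bound, two terms and an unspecified remainder give way to one explicit quadratic term. In the false negative bound, an exponent drops from six to three. The original false negative statement omits a hypothesis that its Chernoff step requires. We show that the statement is false without this hypothesis, and we derive it, with the hypothesis, from a bound that needs no such restriction.
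\end{abstract}

\section{Introduction}

\emph{Retrieval-augmented generation (RAG)}~\citep{lewis} lets a language model consult a database before answering a question. An attacker who can write to the database can therefore influence the answer, typically by inserting several similar documents for each targeted question~\citep{zou}. \emph{CleanBase}~\citep{jin} exploits this similarity. It links documents to their $k$ nearest neighbors, keeps the links of similarity above a threshold $\tau$, and flags every document that lies in a triangle.

Jin et al.\ analyze a database of $n$ benign documents and $t$ groups of $m$ malicious documents, with independent similarities. A similarity exceeds $\tau$ with probability $q$ inside a group, and with probability $p_b$ otherwise. Put
\[
\lambda=mtp_b,\qquad M=n+mt-m,\qquad \alpha=\frac{k-m+2}{M},
\]
and $\KL(\alpha\|p_b)=\alpha\ln\frac{\alpha}{p_b}+(1-\alpha)\ln\frac{1-\alpha}{1-p_b}$. Their Theorems~1 and~2 state that the \emph{false positive rate (FPR)} and, for $m\ge3$, the \emph{false negative rate (FNR)} satisfy
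\begin{align}
\FPR&\le 1-(1-p_b)^{\binom k2}+e^\lambda(k-1)\lambda+\binom{n+mt-1}{k}p_b^k+O(p_b^2),\label{eq:oldfpr}\\
\FNR&\le 1-\bigl[1-e^{-M\,\KL(\alpha\|p_b)}\bigr]^6q^3.\label{eq:oldfnr}
\end{align}
The first proof sums over the possible compositions of a neighborhood. The second integrates over the weight of an edge to estimate its chance of survival.

\para{Our work} We show that both computations can be avoided. For a benign document in a triangle, we ask only whether the opposite edge lies inside a malicious group. Each answer contributes one term to the FPR bound. For three documents in the same group, we ask that their mutual similarities exceed $\tau$ and that each has few similarities above $\tau$ outside the group. These conditions are independent and force a triangle, so the FNR bound is a product.

This paper makes three contributions:
\begin{itemize}
\item We give a short proof of an FPR bound that implies~\eqref{eq:oldfpr}, even with the term $O(p_b^2)$ deleted.
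\item We give a short proof of an FNR bound for all $m\ge3$. It implies~\eqref{eq:oldfnr}, with exponent $3$ in place of $6$, whenever $\alpha\ge p_b$. The original proof uses this condition without stating it.
\item We prove a lower bound on the FNR. It shows that our upper bound is nearly attained, and that~\eqref{eq:oldfnr} can fail when $\alpha<p_b$.
\end{itemize}

\section{Related Work}

\subsection{Attacks and Defenses for RAG}

PoisonedRAG~\citep{zou} is the attack that motivates the model of similar malicious documents. CleanBase screens the whole database before any question is asked. Later defenses such as GuardRAG~\citep{jiao} and CoordGuard~\citep{li} look for related structure among the retrieved passages. We know of no proof of~\eqref{eq:oldfpr} or~\eqref{eq:oldfnr} besides those in~\citep{jin}.

\subsection{The Original Analysis}

\para{Bounding the FPR} Appendix~C of~\citep{jin} conditions on the number of malicious neighbors of a benign node. It then splits by the number of benign neighbors, treats nodes of degree $k$ separately, and estimates two binomial tails by truncated series. We keep its observation that the pairs among $k$ neighbors account for the term $1-(1-p_b)^{\binom k2}$. One union bound replaces all the other steps.

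\para{Bounding the FNR} Appendix~D of~\citep{jin} fixes three documents in a group. It bounds the probability of one edge using an integral over the weight, a comparison of binomial distributions, and the Chernoff bound. It then cubes this probability. That last step treats the three edges as independent, although edges at a common node compete for its $k$ places. We keep the fixed triple, the allowance of $k-m+1$ competitors from outside the group, and the Chernoff bound. We need neither the integral, nor the comparison, nor independence between edges of the pruned graph.

\subsection{Probabilistic Tools}

Cooper and Frieze~\citep{cooper} studied nearest-neighbor graphs with independent edge weights. In the geometric setting, Maier, Hein, and von Luxburg~\citep{maier}, building on Brito et al.~\citep{brito}, show that nearby points are mutual nearest neighbors by controlling each point's nearest-neighbor radius. Our FNR proof applies the same principle to three nodes. The binomial tail bound is due to Chernoff~\citep{chernoff}; see also Hoeffding~\citep{hoeffding}. We include its standard proof by change of measure, so our arguments rely on none of these papers.

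\section{Problem Formulation}

Our task is to bound the probability that CleanBase misclassifies a document, in the setting of~\citep[Section~5]{jin}.

\para{Attacker} The database starts with a set $D_b$ of $n\ge1$ benign documents. The attacker adds $t\ge1$ disjoint \emph{groups} $D_1,\dots,D_t$, each of $m$ malicious documents. Each group serves one set of target questions.

\para{Defender} The defender sees the node set $V=D_b\cup D_1\cup\dots\cup D_t$ and a similarity, or \emph{weight}, $w_{uv}=w_{vu}$ for each pair of distinct nodes. The partition of $V$ is hidden.

\section{The CleanBase Detector}

We recall the version analyzed in~\citep{jin}. Its parameters are an integer $k$ with $1\le k<|V|$ and a threshold $\tau$.

\para{Step I: Linking mutual neighbors} The \emph{list} $L(v)$ consists of the $k$ nodes $u\ne v$ with the largest weights $w_{uv}$. Join $u$ and $v$ when each belongs to the list of the other.

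\para{Step II: Pruning} Call a pair $uv$ \emph{heavy} if $w_{uv}>\tau$, whether or not it was joined in Step~I. The pruned graph $G'$ consists of the heavy pairs that were joined.

\para{Step III: Flagging} A node is \emph{flagged} if it lies in a clique of $G'$ with at least three nodes. Equivalently, it lies in a triangle of $G'$.

\section{Theoretical Analysis}

\para{Notations} A pair of nodes is \emph{internal} if both lie in the same malicious group, and \emph{ordinary} otherwise. There are $t\binom m2$ internal pairs, and $M$ nodes lie outside any given group. We write $\Bin(M,p)$ for a binomial variable with $M$ trials and success probability $p$. The quantity $\KL(\alpha\|p_b)$ is defined for $0\le\alpha\le1$. As usual, a summand with zero coefficient vanishes, and $a\ln(a/0)=\infty$ for $a>0$.

\subsection{Definitions}

\begin{definition}[Similarity Model]\label{def:model}
The weights of the unordered pairs are independent. Internal weights have distribution function $F_m$ and ordinary weights have distribution function $F_b$. Both distributions have densities, so ties have probability zero. The threshold $\tau$ is fixed, and
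\[
q=1-F_m(\tau),\qquad p_b=1-F_b(\tau).
\]
\end{definition}

This is the model of~\citep{jin}. The two distributions are introduced in Definitions~1 and~2 there, while independence and a fixed threshold are used in Appendices~C and~D.

\begin{definition}[Error Rates]
The FPR is the probability that a uniformly chosen benign node is flagged. The FNR is the probability that a uniformly chosen malicious node is not flagged. Both probabilities are over the weights and the choice of node.
\end{definition}

\subsection{Upper Bounds of FPR and FNR}

\begin{theorem}[Upper Bound of FPR]\label{thm:fpr}
We have
\begin{equation}\label{eq:fpr}
\FPR\le 1-(1-p_b)^{\binom k2}+t\binom m2p_b^2.
\end{equation}
In particular, \eqref{eq:oldfpr} holds, even with the term $O(p_b^2)$ deleted.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:fpr}.
\end{proof}

\begin{theorem}[Upper Bound of FNR]\label{thm:fnr}
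Let $m\ge3$ and $\beta=\Pr\bigl(\Bin(M,p_b)\le k-m+1\bigr)$. Then
\begin{equation}\label{eq:fnr}
\FNR\le 1-\beta^3q^3.
\end{equation}
If $p_b\le\alpha\le1$, it follows that
\begin{equation}\label{eq:fnrkl}
\FNR\le 1-\bigl[1-e^{-M\,\KL(\alpha\|p_b)}\bigr]^3q^3,
\end{equation}
and hence that \eqref{eq:oldfnr} holds.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:fnr}.
\end{proof}

\para{Remarks} For a given $p_b$, the bound~\eqref{eq:fpr} does not depend on $n$. The attacker's contribution to it is quadratic in $p_b$, whereas in~\eqref{eq:oldfpr} it is linear. The exponent $6$ in~\eqref{eq:oldfnr} comes from imposing a condition at both ends of three edges. A single condition at a node serves both of its edges, which explains the exponent $3$.

\subsection{Lower Bound of FNR}

The next result is not used in the proofs of the upper bounds. It describes how far Theorem~\ref{thm:fnr} could be improved.

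\begin{theorem}[Lower Bound of FNR]\label{thm:lower}
Let $t=1$ and $m=3$, and suppose that $F_m(\tau')=1$ for some $\tau'$. Put $\beta'=\Pr\bigl(\Bin(n,1-F_b(\tau'))\le k-2\bigr)$. Then
\begin{equation}\label{eq:lower}
\FNR\ge 1-(\beta')^3q^3-\binom k2p_b.
\end{equation}
Moreover, there is an instance with $0<\alpha<p_b$ in which $\FNR>0.95$, while the right side of~\eqref{eq:oldfnr} is at most $6e^{-900}$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

\para{Remarks} Keep $q$ fixed and move the mass of $F_m$ above $\tau$ toward $\tau$, so that $\tau'\downarrow\tau$. Then $\beta'\to\beta$. Thus, for one group of three documents, no bound in terms of $n,k,p_b,q$ can improve~\eqref{eq:fnr} by more than $\binom k2p_b$.

\section{Discussion and Limitations}

\para{The missing hypothesis} We do not prove~\eqref{eq:oldfnr} without restriction, because Theorem~\ref{thm:lower} refutes that statement. The condition $\alpha\ge p_b$ means that a malicious node expects at most $k-m+2$ heavy pairs leaving its group. For $k=10$, $m=5$, and the database of $2.68$ million documents used in~\citep{jin}, it requires $p_b$ to be at most about $2.6\times10^{-6}$. This correction does not affect the error rates measured in that paper.

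\para{The model} Like the original analysis, ours assumes independent weights and a fixed threshold. Similarities between real embeddings are correlated, and the implementation estimates $\tau$ from the data. By default, the implementation also joins two nodes when just one lists the other. Theorem~\ref{thm:fnr} covers that rule, since extra edges cannot destroy a triangle. We prove Theorem~\ref{thm:fpr} only for the mutual rule, for which~\eqref{eq:oldfpr} was stated.

\section{Conclusion and Future Work}

Both error bounds for CleanBase follow from a direct look at one triangle. False positives are controlled by the type of the opposite edge, and false negatives by three independent counts. A natural next problem is to obtain comparable bounds for correlated weights and a threshold estimated from the data.

\appendix

\section{Proof of Theorem~\ref{thm:fpr}}\label{app:fpr}

Fix a benign node $v$. If $vxy$ is a triangle of $G'$, then $x,y\in L(v)$ and all three pairs are heavy. The opposite pair $xy$ is either ordinary or internal.

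For the ordinary case, condition on the weights at $v$. This determines $L(v)$ and reveals no weight inside $L(v)$. The list contains at most $\binom k2$ ordinary pairs, each independently heavy with probability $p_b$. Hence
\begin{equation}\label{eq:list}
\Pr\bigl(L(v)\text{ contains a heavy ordinary pair}\bigr)\le1-(1-p_b)^{\binom k2}.
\end{equation}
For each of the $t\binom m2$ internal pairs $xy$, the ordinary pairs $vx$ and $vy$ are both heavy with probability $p_b^2$. A union bound gives~\eqref{eq:fpr}.

To deduce~\eqref{eq:oldfpr} without its remainder, note that $t\binom m2p_b^2\le\lambda^2\le e^\lambda(k-1)\lambda$ for $k\ge2$. For $k=1$ there are no triangles, so $\FPR=0$. \qed

\section{Proof of Theorem~\ref{thm:fnr}}\label{app:fnr}

Fix $v\in D_\ell$ and a three-element set $T\subseteq D_\ell$ containing $v$. Consider the following conditions:
\begin{enumerate}
\item[(i)] each of the three pairs inside $T$ is heavy;
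\item[(ii)] each of the three nodes of $T$ forms at most $k-m+1$ heavy pairs with the $M$ nodes outside $D_\ell$.
\end{enumerate}
These six events depend on disjoint sets of weights, so they hold together with probability $q^3\beta^3$. When they do, every $x\in T$ lies in at most $(m-1)+(k-m+1)=k$ heavy pairs. Heavy pairs outweigh all others, so $L(x)$ contains every heavy partner of $x$, including the other two nodes of $T$. Thus $T$ is a triangle of $G'$, which proves~\eqref{eq:fnr}.

The bound~\eqref{eq:fnrkl} now follows from the Chernoff bound $1-\beta\le e^{-M\,\KL(\alpha\|p_b)}$, whose proof we recall. For $0<p_b\le\alpha<1$, the ratio
\[
R(j)=\frac{\Pr(\Bin(M,p_b)=j)}{\Pr(\Bin(M,\alpha)=j)}
=\Bigl(\frac{p_b}{\alpha}\Bigr)^j\Bigl(\frac{1-p_b}{1-\alpha}\Bigr)^{M-j}
\]
is nonincreasing in $j$. Since $\alpha M=k-m+2$,
\[
1-\beta=\sum_{j=\alpha M}^{M}R(j)\Pr(\Bin(M,\alpha)=j)\le R(\alpha M)=e^{-M\,\KL(\alpha\|p_b)}.
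\]
If $p_b=0$ or $\alpha=1$, the Chernoff bound is an equality. Finally, \eqref{eq:fnrkl} implies~\eqref{eq:oldfnr} because the bracket lies in $[0,1]$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\para{The inequality} Fix $v\in D_1$. In any triangle through $v$ other than $D_1$, the pair opposite $v$ is ordinary. The proof of~\eqref{eq:list} applies to every node, benign or not. So such a triangle exists with probability at most $1-(1-p_b)^{\binom k2}\le\binom k2p_b$.

Suppose that $D_1$ is a triangle of $G'$. Then its three pairs are heavy, and each $x\in D_1$ lists the other two members. Internal weights are almost surely at most $\tau'$, so $L(x)$ also contains every benign $y$ with $w_{xy}>\tau'$. For each $x$ there are therefore at most $k-2$ such nodes $y$. These six necessary conditions depend on disjoint sets of weights and have joint probability $q^3(\beta')^3$. Adding the two estimates bounds the probability that $v$ is flagged and proves~\eqref{eq:lower}.

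\para{The counterexample} Take $n=10^6$, $t=1$, $m=3$, $k=10$, and $\tau=0.999$. Let ordinary weights be uniform on $[0,1]$ and internal weights uniform on $[0.999,0.9995]$. Then $M=10^6$, $p_b=10^{-3}$, $q=1$, and $\alpha=9\times10^{-6}$.

With $\tau'=0.9995$, the binomial variable defining $\beta'$ has mean $500$ and variance at most $500$. Chebyshev's inequality gives $\beta'\le500/492^2<0.003$. By~\eqref{eq:lower},
\[
\FNR\ge1-0.003^3-0.045>0.95.
\]
On the other hand, the inequality $\ln u\ge1-1/u$ gives $(1-\alpha)\ln\frac{1-\alpha}{1-p_b}\ge p_b-\alpha$. Therefore
\[
M\,\KL(\alpha\|p_b)\ge9\ln(0.009)+991>900,
\]
and the right side of~\eqref{eq:oldfnr} is at most $1-(1-e^{-900})^6\le6e^{-900}$. \qed

\end{document}
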